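# Superlevel Sets of the Likelihood of Sparse Binary Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the homotopy type of every superlevel set of exact log likelihood for binary restricted Boltzmann machines with hidden degrees at most two. For any data, it is a polyhedral product of discs and spheres, or generalized moment-angle complex. The underlying simplicial complex records which sets of pair interactions can be deleted while keeping the best fit above the given level. This yields the integral homology and the exact barrier between any two parameter points. For every such architecture with $d$ distinct pairs, the largest total Betti number over data and levels has order $3^d/\sqrt d$. Conversely, every connected polyhedral product of this kind is, up to homotopy, a component of the near-optimal set for some degree-two machine and sample. Arbitrary torsion therefore occurs in landscapes without spurious local maxima. Hidden degree three removes the restriction: for suitable sparse machines and samples, superlevel sets modulo relabeling of hidden states realize the homotopy type of every finite simplicial complex, and every finite chain of complexes.

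## 1 Model and scope

Consider a binary restricted Boltzmann machine (RBM) with $n$ visible and $m$ hidden units. Its visible law on $\{0,1\}^n$ is

$$p_\theta(x)\propto\exp\Big(b\cdot x+\sum_{j=1}^m s(c_j+w_j\cdot x)\Big),\qquad s(t)=\log(1+e^t),$$

where $w_j$ is supported on the neighbors of hidden unit $j$. The biases and the allowed weights range freely over $\mathbb R$. For a data law $\hat p$, which may have empty cells, put

$$\ell(\theta)=\sum_x\hat p(x)\log p_\theta(x),\qquad \Theta_t=\{\theta:\ell(\theta)>t\}.$$

The *flip* $(b,c_j,w_j)\mapsto(b+w_j,-c_j,-w_j)$ exchanges the two states of unit $j$ and preserves $p_\theta$. A *complex* on a finite set is a nonempty family of subsets closed under taking subsets. It need not contain every singleton.

Ferudun [1] classifies the finite critical points of $\ell$ when all hidden degrees are at most two. They come from submodels with some pair interactions deleted, and each is a global maximum or a strict saddle. We ask how these critical points fit together: **which spaces occur as the sets $\Theta_t$, and how do the data choose among them?** Sections 2–5 answer this up to homotopy for degree two. Section 6 shows that all finite homotopy types occur at degree three.

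For feedforward networks, earlier work studies connectedness of loss sublevel sets [2], upper bounds on their Betti numbers [3], and Morse theory for linear autoencoders [4]. Nurisso, Leroy and Vaccarino [5] compute the Betti numbers of products of quadrics preserved by gradient flow. We know of no earlier determination of the homotopy types of RBM superlevel sets.

Several tools below are established. Polyhedral products, their relation to coordinate subspace arrangements, and their homology decomposition are developed in [6, 7]. The closest geometric precedent is the work of Bosio and Meersseman [8] on intersections of diagonal quadrics, where arbitrary torsion also appears. Lemma 6.1 is a strict form of the description of rank-two tensors by Allman, Rhodes, Sturmfels and Zwiernik [9]; its logarithmic polyhedral form is used by Seigal and Montúfar [10]. Our encoding of a complex by sign conditions follows the encoding by Boolean assignments in Schnider and Weber [11].

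## 2 The pair map in global coordinates

In this section and the next, all hidden degrees are at most two. Let $E$ be the set of visible pairs that occur as hidden neighborhoods, and let $r_e$ count the units on $e\in E$. A unit with bias $c$ and weights $u,v$ contributes the pair coefficient

$$J(c,u,v)=s(c+u+v)-s(c+u)-s(c+v)+s(c).$$

As in [1], replace $b$ by the vector $h$ of linear coefficients in the multilinear expansion of $\log p_\theta$. This is a homeomorphic change of coordinates for any architecture. Let $J_e$ be the sum of the contributions on $e$. Then

$$\ell=L\circ F,\qquad F(\theta)=\eta=(h,(J_e)_{e\in E}),$$

where $L$ is the strictly concave log likelihood of the pairwise exponential family on $E$.

Near zero weights, [1, Section 4] writes $J$ as a product of two coordinates. We need a global version.

**Lemma 2.1.** *There is a homeomorphism $(c,u,v)\mapsto(\gamma,\zeta,\xi)$ of $\mathbb R^3$ with*

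$$J=\zeta\xi,\qquad \operatorname{sgn}\zeta=\operatorname{sgn}u,\qquad \operatorname{sgn}\xi=\operatorname{sgn}v.$$

*Proof.* Put $\gamma=c+(u+v)/2$. The identity $1+e^t=2e^{t/2}\cosh(t/2)$ and the product formula for $\cosh$ give

$$e^{J}=\frac{\cosh\gamma+\cosh\frac{u+v}2}{\cosh\gamma+\cosh\frac{u-v}2}.$$

The function

$$\rho_\gamma(y)=\operatorname{sgn}(y)\Big(\log\frac{\cosh\gamma+\cosh y}{\cosh\gamma+1}\Big)^{1/2}$$

is an odd increasing bijection of $\mathbb R$. Both it and its inverse are jointly continuous in $\gamma$ and the argument. With $\alpha=\rho_\gamma(\frac{u+v}2)$ and $\beta=\rho_\gamma(\frac{u-v}2)$ we have $J=\alpha^2-\beta^2$. Take $\zeta=\alpha+\beta$ and $\xi=\alpha-\beta$. The signs follow from oddness and monotonicity. $\square$

Collecting the units on each pair gives vectors $\zeta_e,\xi_e\in\mathbb R^{r_e}$ with

$$J_e=\zeta_e\cdot\xi_e. \tag{1}$$

In particular $F$ is onto.

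## 3 All superlevel sets at degree two

For $I\subseteq E$ define

$$\lambda(I)=\sup\{L(\eta):J_e=0\text{ for }e\in I\},\qquad \lambda_*=\lambda(\emptyset)=\sup\ell .$$

Twice the sample size times $\lambda_*-\lambda(I)$ is the likelihood-ratio statistic for deleting the edges in $I$. For $t<\lambda_*$, the *deletion complex* is

$$K_t=\{I\subseteq E:\lambda(I)>t\}.$$

It does not depend on the multiplicities $r_e$. For any complex $K$ on $E$, put

$$Z(K)=\bigcup_{I\in K}\ \prod_{e\in I}D^{r_e}\times\prod_{e\notin I}S^{r_e-1},\qquad
\mathcal U(K)=\Big\{\zeta\in\prod_e\mathbb R^{r_e}:\{e:\zeta_e=0\}\in K\Big\}.$$

Here $D^r$ is the closed unit ball. The polyhedral product $Z(K)$ is the real moment-angle complex when all $r_e=1$, and the usual moment-angle complex when all $r_e=2$.

**Theorem 3.1.** *Assume all hidden degrees are at most two. For every data law and every $t<\lambda_*$, the projection to the coordinates $\zeta$ and the inclusion*

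$$\Theta_t\longrightarrow\mathcal U(K_t)\longleftarrow Z(K_t)$$

*are homotopy equivalences. They commute with the inclusions obtained by lowering $t$. If $L$ has a finite maximizer $\eta^*$, then the set of maximizers of $\ell$ is homotopy equivalent to $\prod_{e:J^*_e\ne0}S^{r_e-1}$.*

*Proof.* Let $C$ be any nonempty convex set of natural parameters. Let $K$ consist of the sets $I$ for which $C$ contains a point $\eta^I=(h^I,J^I)$ with $J^I_e=0$ on $I$, and fix such a point for each $I\in K$. We prove that $F^{-1}(C)\to\mathcal U(K)\leftarrow Z(K)$ are equivalences. The two assertions are the cases $C=\{L>t\}$ and $C=\{\eta^*\}$.

By (1), the projection maps $F^{-1}(C)$ into $\mathcal U(K)$. For fixed $\zeta$, the map $F$ is linear in the remaining coordinates, so the fibers of the projection are convex. To construct a section, put

$$\omega_I=\prod_{e\notin I}|\zeta_e|^2,\qquad \omega=\sum_{I\in K}\omega_I .$$

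Then $\omega>0$ on $\mathcal U(K)$. Set

$$h=\frac1\omega\sum_{I\in K}\omega_Ih^I,\qquad
\xi_e=\frac{\zeta_e}{\omega}\sum_{I\in K,\ e\notin I}J^I_e\prod_{f\notin I\cup\{e\}}|\zeta_f|^2,$$

and set the coordinates on which $F$ does not depend to zero. These functions are continuous. Since $J_e^I=0$ for $e\in I$, they give $F=\sum_I(\omega_I/\omega)\eta^I\in C$. Straight lines in the fibers now deform $F^{-1}(C)$ onto this section.

For the inclusion, let

$$\kappa(\zeta)=\max_{I\in K}\min\big(\{1\}\cup\{|\zeta_e|:e\notin I\}\big).$$

This function is continuous and positive on $\mathcal U(K)$, and equals one on $Z(K)$. Hence $\zeta_e\mapsto\zeta_e/\max(|\zeta_e|,\kappa)$ retracts $\mathcal U(K)$ onto $Z(K)$. The straight-line homotopy to the identity preserves $\{e:\zeta_e=0\}$. $\square$

Adding a face $I$ attaches a family of discs of dimension $\sum_{e\in I}r_e$. This agrees with the number of positive Hessian eigenvalues in [1, Theorem 3.1] at a critical point with inactive set $I$ and nonzero scores on $I$. The description of $\Theta_t$ above also covers data for which such critical points have escaped to infinity.

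**Corollary 3.2.** *Write $K_t|_A=\{I\in K_t:I\subseteq A\}$, and use the convention $\widetilde H_{-1}(\{\emptyset\})=\mathbb Z$. For $t<\lambda_*$,*

$$H_j(\Theta_t;\mathbb Z)\cong\bigoplus_{A\subseteq E}\widetilde H_{\,j-1-\sum_{e\in A}(r_e-1)}(K_t|_A;\mathbb Z). \tag{2}$$

*Thus the total Betti number is independent of the multiplicities $r_e$, and $H_1(\Theta_t;\mathbb Z)$ is torsion-free. The set $\Theta_t$ is contractible exactly when $t<\lambda(E)$, the supremum for the independence model.*

*Proof.* This is the decomposition of [6, 7], which we recall. The cellular chains of $D^r$ have a basis $1,\sigma,\tau$ in degrees $0,r-1,r$, with $\partial\tau=\sigma$. For $r=1$, take $\sigma$ to be the difference of the endpoints. The chains of $Z(K_t)$ are spanned by tensors with $\tau$ on a face $I$, with $\sigma$ on $A\setminus I$ for some $A\supseteq I$, and with $1$ elsewhere. For fixed $A$ these span a direct summand. Up to signs, it is the augmented chain complex of $K_t|_A$ with the shift in (2).

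Only the free groups $\widetilde H_0$ and $\widetilde H_{-1}$ contribute to $H_1$. If $E\in K_t$, then $Z(K_t)$ is a product of balls. Otherwise a minimal nonface $A$ contributes nonzero reduced homology. $\square$

**Corollary 3.3.** *For each pair with $r_e=1$, let $u_e$ be the weight at one chosen endpoint. Given two parameter points $\theta,\theta'$, let $B$ be the set of these pairs with $u_eu'_e<0$. Then*

$$\sup_{\text{paths from }\theta\text{ to }\theta'}\ \min_{\text{path}}\ell=\min\Big\{\ell(\theta),\ \ell(\theta'),\ \min_{e\in B}\lambda(\{e\})\Big\},$$

*where an empty minimum is $+\infty$.*

*Proof.* Fix $t<\min\{\ell(\theta),\ell(\theta')\}$. Within $\mathcal U(K_t)$ we may first make every $\zeta_e$ nonzero and then move the blocks one at a time. A block with $r_e\ge2$ can reach any nonzero value. A block with $r_e=1$ can change sign exactly when $\{e\}\in K_t$. By Theorem 3.1 and Lemma 2.1, the two points are therefore joined in $\Theta_t$ exactly when $\lambda(\{e\})>t$ for all $e\in B$. $\square$

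**Corollary 3.4.** *For every architecture with hidden degrees at most two and $d=|E|\ge1$, the maximum over data and levels of the total Betti number of $\Theta_t$ lies between $c\,3^d/\sqrt d$ and $\sqrt{3/2}\;3^d/\sqrt d$. Here $c>0$ is an absolute constant.*

*Proof.* By Björner and Kalai [12], the reduced Betti numbers of a complex on an $l$-element set sum to at most $\binom{l}{\lfloor l/2\rfloor}\le2^l/\sqrt{l+1}$. If $l$ is binomial with parameters $d$ and $2/3$, then $\mathbb E(l+1)^{-1}\le 3/(2d)$. Equation (2) and Jensen's inequality give the upper bound.

For the lower bound, take a small $\varepsilon>0$ and

$$\hat p(x)=2^{-n}\Big(1+\varepsilon\sum_{\{i,i'\}\in E}(-1)^{x_i+x_{i'}}\Big).$$

Let $\beta$ list the coefficients of $\log p$ on the node and edge characters. Then $J_e=0$ means $\beta_e=0$, and

$$L=-n\log2+\varepsilon\sum_e\beta_e-\tfrac12|\beta|^2+O(|\beta|^3).$$

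Concavity and the implicit function theorem give

$$\lambda(I)=-n\log2+\tfrac12\varepsilon^2(d-|I|)+O(\varepsilon^3).$$

So at some level $K_t=\{I:|I|\le j\}$ with $j=\lfloor d/3\rfloor$. Its restriction to a set of size $l>j$ has total reduced Betti number $\binom{l-1}{j}$. By (2), the total for $\Theta_t$ is at least

$$\sum_{l>j}\binom dl\binom{l-1}j=\binom dj\sum_{i\ge1}\binom{d-j}i\frac{i}{i+j}\ge\frac13\binom dj2^{d-j}.$$

Stirling's formula completes the proof. $\square$

For example, take the triangle with all $r_e=1$ and the first sample of [1, Section 5], which contains every state except $000$ and $111$. Here $\lambda_*=-\log6$ is not attained. For nonempty $I$ the remaining graph is a forest, so

$$\lambda(I)=-3\log2+(3-|I|)\big(\tfrac53\log2-\log3\big),$$

where the last factor is the mutual information of a pair. As $t$ decreases, $\Theta_t$ has the homotopy types of eight points, the edge graph of a cube, a two-sphere, and a point.

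## 4 A family of samples

Both converse theorems use the following data. Let $\mathcal N$ be a family of nonempty sets whose union is $[k]=\{1,\dots,k\}$. Let $K(\mathcal N)$ be the complex of subsets of $[k]$ containing no member of $\mathcal N$. Every complex on $[k]$ except the full simplex has this form: take its minimal nonfaces, and add $[k]$ if necessary.

Let $\Lambda=\mathcal N\sqcup\{0,*\}$, where the two extra labels are treated as empty sets in the conditions $i\in N$ and $i\notin N$. The visible variables are $a$, the $y_i$ for $i\in[k]$, and the $z_N$ for $N\in\Lambda$. The graph $E$ has $k$ *main* edges $\{a,y_i\}$, which we identify with the elements of $[k]$. Its *auxiliary* edges are

$$\{a,z_*\},\qquad \{z_N,z_{N'}\}\ \ (N\ne N'),\qquad \{y_i,z_N\}\ \ (i\notin N).$$

Identify a state with the set of variables equal to one, and put $\sigma_N=\{z_N\}\cup\{y_i:i\in N\}$. Given a positive probability vector $\pi$ on $\Lambda$ and $0<q<\pi_0$, define

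$$\hat p(\sigma_0\cup\{a\})=q,\qquad \hat p(\sigma_0)=\pi_0-q,\qquad \hat p(\sigma_N)=\pi_N\quad(N\ne0). \tag{3}$$

The function

$$\psi(\tau)=\sum_{N\in\Lambda}\pi_N\log\pi_N+q\log q+(\tau-q)\log(\tau-q)-\tau\log\tau$$

is strictly decreasing for $\tau>q$. With $\mu=\min_N\hat p(\sigma_N)$, set

$$\varphi(I)=\psi\Big(\pi_0+\sum_{N\in\mathcal N,\ N\subseteq I}\pi_N\Big),\qquad \Delta_t=\{I\subseteq[k]:\varphi(I)>t\},$$

$$t_{\min}=\max\big\{\psi(\pi_0)-\tfrac29\mu^4,\ \psi(\pi_0+\pi_*)\big\}.$$

Then $t_{\min}<\varphi(\emptyset)=\sum_x\hat p(x)\log\hat p(x)$. We also use the polynomial

$$Q=\Big(1-\sum_{N}z_N\Big)^2+\sum_{i}\Big(1-y_i-\sum_{N\not\ni i}z_N\Big)^2 .$$

It vanishes exactly at the states $\sigma_N$ and $\sigma_N\cup\{a\}$. Its pair terms are the auxiliary edges other than $\{a,z_*\}$, each with a positive coefficient.

**Lemma 4.1.** *Consider positive laws $p$ whose logarithm consists of an affine function, pair terms on $E$, and multiples of the monomials $ay_iz_*$. Write $J_f$ for the coefficient on an edge $f$, with $J_i$ for $ay_i$ and $J_*$ for $az_*$. Put $\ell(p)=\mathbb E_{\hat p}\log p$, and let $I\subseteq[k]$.*

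1. *If $J_i\ge0$ for all $i\in I$, then $\ell(p)\le\varphi(I)$.*
2. *If $J_f\ge0$ for some auxiliary edge $f$, then $\ell(p)\le t_{\min}$.*
3. *There is an affine function $A_I$ such that the laws*
$$p\propto\exp\Big(A_I-RQ+\sum_iJ_i\,ay_i+J_*\,az_*\Big)$$
*satisfy $\ell(p)\to\varphi(I)$ whenever $R\to\infty$, $J_*\to-\infty$, $J_i\to0$ for $i\in I$, and $J_i\to-\infty$ for $i\notin I$.*

*Proof.* For $0\in S\subseteq\Lambda$, define a law $p_S$ as follows. Draw $\sigma_N$ with probability $\pi_N$. If $N\in S$, add $a$ with probability $q/\pi(S)$. The negative entropy of $p_S$ is $\psi(\pi(S))$.

Among the monomials in $\log p$, the means under $p_S$ and $\hat p$ can differ only for $ay_i$ with $i$ in a member of $S$, and for $az_*$ when $*\in S$. These means are zero under $\hat p$. If the corresponding coefficients are nonnegative, Gibbs' inequality gives

$$\ell(p)\le\mathbb E_{p_S}\log p\le\psi(\pi(S)).$$

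The choice $S=\{0\}\cup\{N\in\mathcal N:N\subseteq I\}$ proves part 1. The choice $S=\{0,*\}$ proves part 2 for $f=\{a,z_*\}$.

For each remaining auxiliary edge $f$, there are labels $N,N'$ and states $x',x''$ with $\hat p(x')=0$ and

$$p(x')p(x'')=e^{J_f}p(\sigma_N)p(\sigma_{N'}). \tag{4}$$

For $f=\{y_i,z_N\}$, choose $N'\ni i$ and take $x'=\sigma_N\cup\{y_i\}$ and $x''=\sigma_{N'}\setminus\{y_i\}$. For $f=\{z_N,z_{N'}\}$, take

$$x'=f\cup\{y_i:i\in N\cap N'\},\qquad x''=\{y_i:i\in N\cup N'\}.$$

In both cases each variable occurs equally often on the two sides, and $a$ is absent. The only edge contained in any of the four states is $f\subseteq x'$. This proves (4).

Suppose $J_f\ge0$, and put $\delta=\max_x|p(x)-\hat p(x)|$. Then

$$\mu^2\le p(\sigma_N)p(\sigma_{N'})+2\delta\le p(x')+2\delta\le3\delta .$$

Pinsker's inequality gives $\psi(\pi_0)-\ell(p)\ge2\delta^2\ge\frac29\mu^4$, which completes part 2.

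For part 3, take $S$ as in part 1 and set

$$A_I=\sum_Nz_N\log p_S(\sigma_N)+a\log\frac{q}{\pi(S)-q}.$$

This equals $\log p_S$ on the support of $p_S$. In the stated limit the exponent tends to $A_I$ on that support and to $-\infty$ elsewhere. Thus $p\to p_S$. The support of $p_S$ contains that of $\hat p$, and their node means agree. Hence $\ell(p)\to\mathbb E_{\hat p}A_I=\mathbb E_{p_S}A_I=\varphi(I)$. $\square$

**Lemma 4.2.** *(a) For the sample containing each of the $|\mathcal N|+3$ states in (3) once, $\Delta_t=K(\mathcal N)$ for all $t<\varphi(\emptyset)$ sufficiently close to $\varphi(\emptyset)$.*

*(b) Let $K_1\subsetneq\dots\subsetneq K_l$ be complexes on $[k]$. There are a family $\mathcal N$, rational $\pi$ and $q$, and levels $t_1>\dots>t_l>t_{\min}$, different from all values of $\varphi$, such that $\Delta_{t_j}=K_j$.*

*Proof.* Part (a) holds because $\varphi(I)=\varphi(\emptyset)$ exactly when $I\in K(\mathcal N)$.

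For (b), list all subsets of $[k]$ as $I_0=\emptyset,I_1,\dots,I_{2^k-1}$, so that subsets precede supersets and each $K_j$ is an initial segment. Let $\mathcal N$ contain all the nonempty subsets. Choose $\pi_0$, $\pi_{I_j}$ and $\pi_*$ proportional to $1$, $2^j$ and $2^{2^k}$. For $j\ge1$, the total weight of the nonempty subsets of $I_j$ lies in $[2^j,2^{j+1})$. Therefore

$$\varphi(I_0)>\varphi(I_1)>\dots>\varphi([k])>\psi(\pi_0+\pi_*).$$

As $q\to0$, the difference $\psi(\pi_0)-\psi(1)$ tends to zero while $\mu$ stays bounded below. Thus $\varphi([k])>t_{\min}$ for small $q$, and the levels can be chosen in the resulting gaps. $\square$

**Lemma 4.3.** *For any fixed nonempty set $\Omega$ of parameters, $\sup_\Omega\ell$ is a continuous function of the data law.*

*Proof.* It is finite, and lower semicontinuous as a supremum of linear functions. Given $\varepsilon\in(0,1)$, every law $\hat p'$ close to $\hat p$ satisfies $\hat p'\ge(1-\varepsilon)\hat p$. Since $\log p_\theta\le0$, its likelihood is at most $(1-\varepsilon)$ times that for $\hat p$ at every $\theta$. This gives upper semicontinuity. $\square$

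## 5 Every polyhedral product with two inputs

**Theorem 5.1.** *On the graph of Section 4, place $r_i\ge1$ hidden units on the $i$th main edge and one on each auxiliary edge.*

*(a) For the sample of size $|\mathcal N|+3$ in Lemma 4.2(a), and all $t<\lambda_*$ sufficiently close to $\lambda_*$, the set $\Theta_t$ is homotopy equivalent to a finite disjoint union of copies of the polyhedral product of $K(\mathcal N)$ with multiplicities $r_1,\dots,r_k$.*

*(b) For every chain $K_1\subsetneq\dots\subsetneq K_l$ of complexes on $[k]$, there are such a machine, levels $t_1>\dots>t_l$, and a nonempty open set of full-support data laws for which $K_{t_j}=K_j$ for all $j$.*

*Up to homotopy, the components of superlevel sets at hidden degree at most two are therefore exactly the connected polyhedral products $Z(K)$.*

*Proof.* Parts 1 and 3 of Lemma 4.1 give $\lambda(I)=\varphi(I)$ for $I\subseteq[k]$. Part 2 gives $\lambda(\{f\})\le t_{\min}$ for each auxiliary edge $f$. Hence $K_t=\Delta_t$ for $t_{\min}\le t<\lambda_*$. Each auxiliary edge contributes only a factor $S^0$ to $Z(K_t)$.

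Theorem 3.1 and Lemma 4.2 now prove (a), and give the equalities in (b) for the law (3). By Lemma 4.3 those equalities persist for all nearby laws.

For the final assertion, a component of $Z(K)$ is obtained by omitting the factors $S^0$ with $\{e\}\notin K$, and is again a polyhedral product. The full simplex, which (a) excludes, gives the contractible sets of Corollary 3.2. $\square$

Take all $r_i=1$. For the pentagon, $\mathcal N$ consists of the five diagonals and $Z(K)$ is the closed orientable surface of genus five [7]. A sample of size eight thus has near-optimal components of that homotopy type. More generally, (2) makes $H_1(K;\mathbb Z)$ a direct summand of $H_2(\Theta_t;\mathbb Z)$, so every finite abelian group occurs as such a summand. By [1], none of these likelihoods has a finite spurious local maximum.

## 6 Every finite complex with three inputs

For a unit with three inputs, write

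$$s(c+w\cdot x)=\text{affine}+J_{12}x_1x_2+J_{13}x_1x_3+J_{23}x_2x_3+Dx_1x_2x_3 .$$

**Lemma 6.1** (compare [9, 10]). *Fix nonzero signs for $w_1,w_2,w_3$. On this set of parameters, $(c,w)\mapsto(J_{12},J_{13},J_{23},D)$ is a homeomorphism onto the open convex cone where $J_{ij}$ and $J_{ij}+D$ have the sign of $w_iw_j$ for all $i<j$.*

*Proof.* Substitutions $x_i\mapsto1-x_i$ reduce the claim to positive weights. If $l$ is the third index, then $J_{ij}=J(c,w_i,w_j)$ and $J_{ij}+D=J(c+w_l,w_i,w_j)$. So the image lies in the cone.

Given a point of the cone, let $P(x)$ be the exponential of its four interaction terms. A preimage is the same as a decomposition $P=P'+P''$ into positive rank-one tensors with $P''/P'=e^{c+w\cdot x}$. Let $P_0,P_1$ be the slices of $P$ at $x_3=0,1$. A decomposition with $w_3>0$ has the form

$$P_0=R'+R'',\qquad P_1=\tau_-R'+\tau_+R'',\qquad 0<\tau_-<\tau_+,$$

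with $R',R''$ positive of rank one. Necessarily

$$R'=\frac{\tau_+P_0-P_1}{\tau_+-\tau_-},\qquad R''=\frac{P_1-\tau_-P_0}{\tau_+-\tau_-}, \tag{5}$$

so $\tau_\pm$ are the roots of $f(\tau)=\det(P_1-\tau P_0)$.

The entrywise ratios $P_1/P_0$ equal $1$ and $\rho=e^{J_{13}+J_{23}+D}$ on the diagonal. The two off-diagonal ratios $e^{J_{13}},e^{J_{23}}$ lie strictly between these. Hence $f(1)<0$ and $f(\rho)<0$. Both $f(0)=\det P_1$ and the leading coefficient $\det P_0$ are positive. The roots therefore satisfy $0<\tau_-<1<\rho<\tau_+$, and the matrices (5) are positive and singular.

This gives exactly one preimage with $w_3>0$, and it depends continuously on the point. The inequalities $J_{13},J_{23}>0$ force $w_1,w_2>0$. $\square$

**Lemma 6.2.** *Let $X\subseteq\mathbb R^k\times\mathbb R^l$ and $Y\subseteq\mathbb R^k\times\mathbb R^{l'}$ be open, and let a continuous map $g:X\to Y$ preserve the first $k$ coordinates $u$. Suppose that, for each $\epsilon\in\{+,0,-\}^k$, it restricts to a homotopy equivalence between the parts with $\operatorname{sgn}u=\epsilon$, which may both be empty. Then $g$ is a homotopy equivalence.*

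*Proof.* The case $k=0$ is the hypothesis. By induction, $g$ is an equivalence on each of the parts $u_k>0$, $u_k=0$ and $u_k<0$. The halves $u_k\ge0$ and $u_k\le0$ of both spaces are smooth manifolds with boundary. By the collar theorem, each half is equivalent to its interior and its boundary inclusion is a cofibration. Thus $g$ is an equivalence on both halves and on their intersection. The gluing lemma [13, Section 4.G] applies. $\square$

We keep the visible variables and data of Section 4. Place one hidden unit on each triangle $\{a,y_i,z_*\}$, and one on each edge of $E$ contained in none of these triangles. Call this the *triangle machine*, and let $m$ be its number of hidden units.

**Theorem 6.3.** *For the triangle machine with data (3), and every $t\ge t_{\min}$, the set $\Theta_t$ is a disjoint union of $2^m$ open sets permuted by the flips. Each is homotopy equivalent to the geometric realization $|\Delta_t|$, compatibly with inclusions. In particular:*

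*(a) For every finite simplicial complex $\Delta$ with at least one vertex, there are a machine with hidden degrees at most three and a sample such that $\Theta_t$ modulo flips is homotopy equivalent to $|\Delta|$ for all $t<\sup\ell$ sufficiently close to $\sup\ell$.*

*(b) Every finite chain of finite simplicial complexes is realized in this way, with its inclusions, at suitable levels of one machine, for a nonempty open set of full-support data laws.*

*Proof.* Let $u_i,v_i,v'_i$ be the weights joining the $i$th triangle unit to $a,y_i,z_*$.

*Removing the flips.* Let $\Omega$ be the open set where $v_i>0>v_i'$ for all $i$, and where each degree-two unit has positive first weight and negative second weight. Every auxiliary edge other than $\{a,z_*\}$ receives its coefficient from a single unit. On $\Theta_t$ this coefficient is negative by part 2 of Lemma 4.1, so the two corresponding weights have opposite signs. Hence $\Theta_t$ is the disjoint union of the $2^m$ flips of $\Theta'=\Theta_t\cap\Omega$.

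*Convex pieces.* For $\epsilon\in\{+,0,-\}^k$, let $\Omega_\epsilon$ be the part of $\Omega$ with $\operatorname{sgn}u=\epsilon$. We choose coordinates on it unit by unit, together with $h$.

For a degree-two unit, or a triangle unit with $u_i=0$, Lemma 2.1 gives coordinates $(\gamma,\zeta,J)\in\mathbb R\times(0,\infty)\times(-\infty,0)$. For a triangle unit with $u_i\ne0$, use the four coefficients of Lemma 6.1. These coordinates identify $\Omega_\epsilon$ with a convex set. The nonconstant coefficients of $\log p_\theta$ are linear in them, so $\ell$ is concave. Therefore $\Theta'\cap\Omega_\epsilon$ is empty or contractible. This holds for any data law.

*The nonempty pieces.* On $\Omega_\epsilon$, the coefficient $J_i$ has sign $\epsilon_i$, and the $i$th triangle unit's contribution to $J_*$ has the opposite sign. If $\epsilon$ has no plus sign, then $J_*\ge0$ and $\ell\le t_{\min}$.

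Otherwise put $I=\{i:\epsilon_i\ne-\}$. We claim that

$$\sup_{\Omega_\epsilon}\ell=\varphi(I). \tag{6}$$

Part 1 of Lemma 4.1 gives the upper bound. For the lower bound, set the cubic coefficients to zero. Let the contributions of the $i$th triangle unit to $(J_i,J_*)$ be

$$(1/R,\,-R),\qquad(0,0),\qquad(-R,\,1/R)$$

when $\epsilon_i$ is $+$, $0$, $-$, respectively. Take $h$ and all other pair coefficients from $A_I-RQ$. Those pair coefficients are negative, so Lemmas 2.1 and 6.1 realize this choice in $\Omega_\epsilon$. Since some $\epsilon_i$ is $+$, we have $J_*\to-\infty$ as $R\to\infty$. Part 3 of Lemma 4.1 proves (6).

It follows that $\Theta'\cap\Omega_\epsilon$ is nonempty exactly for the sign vectors of points in the open set

$$Y_t=\big\{u\in\mathbb R^k:\ \text{some }u_i>0,\ \ \{i:u_i\ge0\}\in\Delta_t\big\}.$$

The sign parts of $Y_t$ are convex. By Lemma 6.2, the projection $\Theta'\to Y_t$ is a homotopy equivalence.

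*The nerve.* Map $u\in Y_t$ to the point of $|\Delta_t|$ with barycentric coordinates proportional to $\max(u_i,0)$. The preimage of the open star of vertex $i$ is $Y_t\cap\{u_i>0\}$.

For nonempty $I$, the intersection of these preimages over $i\in I$ is empty unless $I\in\Delta_t$. In that case it is star-shaped about the vector with entries $1$ on $I$ and $-1$ elsewhere, because moving toward this vector can only shrink $\{i:u_i\ge0\}$. The corresponding intersection of open stars is likewise contractible for $I\in\Delta_t$ and empty otherwise. The map is therefore a homotopy equivalence [13, Section 4.G]. Neither this map nor the projection depends on $t$, which gives compatibility with inclusions.

*Choice of data.* For (a), write $\Delta=K(\mathcal N)$, adding an unused element to the ground set if $\Delta$ is a full simplex. Use the sample of Lemma 4.2(a). Applying (6) to a vertex of $\Delta$ shows that $\sup\ell=\varphi(\emptyset)$, and (a) follows.

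For (b), use Lemma 4.2(b). The argument above uses the data only to compare the levels with the suprema of $\ell$ on finitely many fixed sets: the sets $\Omega_\epsilon$ and the complement of the flips of $\Omega$. At the chosen levels all these comparisons are strict. By Lemma 4.3 they persist for nearby laws. $\square$

The six-vertex triangulation of the real projective plane has ten minimal nonfaces. Thus a machine with 19 visible units and a sample of size 13 has near-optimal components homotopy equivalent to $\mathbb{RP}^2$. By Corollary 3.2 this cannot happen at any level of any degree-two machine, since $H_1(\mathbb{RP}^2;\mathbb Z)=\mathbb Z/2$.

## 7 Consequences and verification

At degree two, the multiplicities and the likelihood-ratio statistics for edge deletion determine the homotopy type at every distance below the supremum. The barrier between two maxima is the largest of the relevant single-edge deletion costs. Adding hidden units on an existing pair moves homology to higher degrees without reducing its total rank. The absence of spurious local maxima is compatible with exponentially large homology and with arbitrary torsion.

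Three is the smallest bound on hidden degree that allows every connected finite homotopy type as a component. The realization theorems construct both the architecture and the data. They do not describe a prescribed architecture of degree three or more, such as a fully connected RBM. Their near-optimal versions use samples with empty cells, for which the supremum is not attained. Their full-support versions hold at specified levels. No claim is made about training algorithms.

The arguments use no computer calculation and have not been machine-checked. Apart from textbook analysis and topology, the only external result needed for the numbered statements is the Björner–Kalai bound, which enters the upper estimate of Corollary 3.4.

## References

1. A. Ferudun, *Critical points and local maxima of sparse binary restricted Boltzmann machines*, preprint, October 5, 2026.
2. C. D. Freeman and J. Bruna, Topology and geometry of half-rectified network optimization, *International Conference on Learning Representations*, 2017.
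3. M. S. Bucarelli, G. A. D'Inverno, M. Bianchini, F. Scarselli and F. Silvestri, *A topological description of loss surfaces based on Betti numbers*, 2024. arXiv:2401.03824.
4. D. Kunin, J. M. Bloom, A. Goeva and C. Seed, *Loss landscapes of regularized linear autoencoders*, 2019. arXiv:1901.08168.
5. M. Nurisso, P. Leroy and F. Vaccarino, *Topological obstruction to the training of shallow ReLU neural networks*, 2024. arXiv:2410.14837.
6. A. Bahri, M. Bendersky, F. R. Cohen and S. Gitler, The polyhedral product functor: a method of decomposition for moment-angle complexes, arrangements and related spaces, *Advances in Mathematics* **225** (2010), 1634–1668.
7. V. M. Buchstaber and T. E. Panov, *Toric Topology*, American Mathematical Society, 2015, Chapter 4.
8. F. Bosio and L. Meersseman, Real quadrics in $\mathbb C^n$, complex manifolds and convex polytopes, *Acta Mathematica* **197** (2006), 53–127.
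9. E. S. Allman, J. A. Rhodes, B. Sturmfels and P. Zwiernik, Tensors of nonnegative rank two, *Linear Algebra and its Applications* **473** (2015), 37–53.
10. A. Seigal and G. Montúfar, Mixtures and products in two graphical models, *Journal of Algebraic Statistics* **9** (2018), 1–20.
11. P. Schnider and S. Weber, *A topological version of Schaefer's dichotomy theorem*, 2023. arXiv:2307.03446.
12. A. Björner and G. Kalai, An extended Euler–Poincaré theorem, *Acta Mathematica* **161** (1988), 279–303.
13. A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.
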